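# Potts Glass on Finite-Range Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $q$-state anti-ferromagnetic Potts model on $\mathbb Z^d$, $d\ge3$, with interactions of finite range $\ell$ and a random permutation of the colors on each bond. The bond strengths are random, with a smooth profile that allows all but an arbitrarily small fraction of them to equal one. Fix the ratio $m=T/T_K\in(0,1)$, where $T_K$ is an explicit temperature. We prove that the model is in a glass phase when $q$ is large and $\ell$ is large depending on $q$. It has amorphous long-range order and, almost surely, uncountably many pure states. Along a dyadic sequence of tori, the overlap of two replicas is close to $0$ or to $1$ with high probability, and the replica statistics are close to the Poisson–Dirichlet law of parameter $m$. Both $q$ and $\ell$ stay fixed as the volume diverges.

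---

The mean field theory of glasses predicts that, below a Kauzmann temperature, the Gibbs measure condenses on a few amorphous states with random weights [1,2]. Krząkała and Zdeborová [3] found this behavior with the cavity method in the anti-ferromagnetic Potts model on random graphs. They also defined a version with a random permutation on each bond, whose gauge symmetry forbids ordinary magnetic order, and proposed it as a glass former in finite dimension. The ferromagnetic version had been studied in [4].

Whether such a phase survives outside mean field has long been disputed. Moore [5] argued that large droplets destroy one-step replica symmetry breaking in every finite dimension. Cammarota *et al.* [6] stressed its fragility, and proved that the permutation model has no transition when the number of colors exceeds twice the coordination. Newman and Stein [7] argued against replica symmetry breaking in short-range Ising spin glasses. On the rigorous side, mean field behavior has been obtained for the free energy and for local overlaps when the range [8] or the dimension [9,10] tends to infinity. As noted in [10], such limits remain compatible with a unique state whose correlation length is very large. Spin glass order is also known on hierarchical lattices [11].

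In this paper we prove that the glass phase exists at fixed finite range in every dimension $d\ge3$, for many colors and a large range. The model is that of [3], except that some bonds, as few as one likes, are weakened. The results are Theorems 1–3 in the section on the phase diagram.

The proof is a Peierls argument for the interface between the region where two replicas agree and the region where they differ. Each site has an entropy budget $\log q$, which is divided between information shared with the couplings and thermal entropy. We show that this budget balances in every region, up to a small surface term. A replica that differs from another inside a region must also fit the bonds crossing its boundary, and it has no budget left for them.

The log-concavity of the disorder given a replica comes from recent work on Gaussian models; see [9,10] and the references there. The coarse graining is that of Fisher, Fröhlich and Spencer [12], and its use in a Peierls argument follows Ding and Zhuang [13].

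## Random-permutation Potts glass

Two distinct sites $x,y$ are joined by a bond if $|x-y|_\infty\le\ell$. The coordination is $c=(2\ell+1)^d-1$. We write $e=(x,y)$ with $y-x$ lexicographically positive, and say that $x$ *owns* $e$. Each site owns $c/2$ bonds. The Hamiltonian is
$$
\mathcal H=\sum_{e=(x,y)}J_e\,\delta\big(\sigma_x,\pi_e(\sigma_y)\big),\qquad \sigma_x\in\{1,\dots,q\}.
$$
The $\pi_e$ are uniform permutations. The strength $J_e$ is the value of a fixed function $j$ at a uniform point of $[0,1]$, and all these variables are independent. We assume that $j:\mathbb R\to[0,1]$ is $C^2$, vanishes outside $[0,1]$, and is not identically zero. If $j=1$ on $[\eta,1-\eta]$, then $J_e=1$ with probability at least $1-2\eta$. We set
$$
T_K=\sqrt{\frac{c\,\mathbb EJ_e^2}{4(q-1)\log q}},\qquad T=\frac1\beta=mT_K .
$$
Except in Theorem 3, $m\in(0,1)$ is fixed.

We work on the torus of side $L\ell$, with $L=2^K$ and $N=(L\ell)^d$ sites. It is divided into $L^d$ cubic *blocks* of $n=\ell^d$ sites. Two blocks *touch* if their sup-distance on the torus of blocks is at most one. Bonds only join touching blocks. For a set $X$ of blocks, $|X|$ is the number of blocks.

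Put $\sigma_e=(\sigma_x,\sigma_y)$ and $\xi_e(a,b)=-\beta J_e[\delta(a,\pi_e(b))-1/q]$. The Gibbs measure is $\mu(\sigma)=Z^{-1}\exp\sum_e\xi_e(\sigma_e)$. Its marginals are written $\mu(\sigma_U)$, and its averages $\langle\cdot\rangle$. The matrices $\xi_e$ are centered, their entries are bounded by $\beta$, and
$$
\mathbb E\,\xi_e(z)\xi_e(z')=v\chi(z,z'),\qquad
\chi\big((a,b),(a',b')\big)=\Big(\delta_{aa'}-\frac1q\Big)\Big(\delta_{bb'}-\frac1q\Big),
$$
where $v=\beta^2\mathbb EJ_e^2/(q-1)$. We abbreviate
$$
w=\frac{cv}2=\frac{2\log q}{m^2},\qquad h=\sqrt{\log q}.
$$

Throughout, $q$ is large, $\ell$ is large given $q$ and $j$, and $L$ is large given these. The symbol $o(1)$ denotes a deterministic quantity that vanishes when $L\to\infty$, then $\ell\to\infty$, then $q\to\infty$. Since $c\beta^2$ does not depend on $\ell$, both $c\beta^3$ and $\beta^3/v$ are $o(1)$. Constants $C$ depend only on $d$ and $m$, while $C_q$ may also depend on $q$ and $j$.

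We say that $X$ has *variance proxy* $a^2$ if $\mathbb Ee^{t(X-\mathbb EX)}\le e^{a^2t^2/2}$ for all real $t$. We often use the following union bound. If $\mathbb Ee^{X_i}\le1$ and $\sum_ie^{-a_i}\le1$, then
$$
X_i\le a_i+\Theta\ \text{ for all }i,\qquad\text{with }\Theta\ge0,\ \ \mathbb E\Theta\le1. \tag{1}
$$
Indeed, one can take $\Theta=\log(1+\sum_ie^{X_i-a_i})$.

## The disorder seen from a replica

Draw the disorder and then a configuration $\sigma$ from $\mu$. Relabeling the colors separately at each site, and changing the permutations accordingly, preserves their joint law. Hence $\sigma$ is uniform, and a gauge invariant function of $(\xi,\sigma)$ keeps its law if we condition on $\sigma\equiv1$. After this conditioning the disorder has a law $Q$ with density
$$
\rho(\xi)=q^N\mu(\sigma)
$$
relative to its original law $P$. We pass freely between the two descriptions and write $\mathbb E$ for both. Expectation under $P$ with $\sigma$ fixed is $\mathbb E_P$. The function $\log\rho$ is defined for all real matrices $\xi_e$, and it is concave because $\log Z$ is convex.

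### Log-concavity

Enumerate the permutations as $\pi^0,\dots,\pi^{q!-1}$, and let $\Phi$ be the normal distribution function. If $y_e$ is a standard Gaussian, then
$$
\xi_e(a,b)=-\beta\sum_kj\big(q!\,\Phi(y_e)-k\big)\big[\delta(a,\pi^k(b))-1/q\big]
$$
has the correct law. It is a $C^2$ function of $y_e$ whose first two derivatives are bounded by $C_q\beta$. From now on $P$ and $Q$ are laws of $y$.

**Lemma 1.** *We have $\nabla_y^2\log\rho\le\frac12$. A function of $y$ with Lipschitz constant $a$ has variance proxy $2a^2$ under $Q$. For every deterministic family of matrices $\xi^0$, the function $\theta\mapsto\log\mathbb E_P\,\rho(\xi+\theta\xi^0)$ is concave.*

*Proof.* Apply the chain rule to $\log\rho(\xi(y)+\theta\xi^0)$. Its Hessian in $(y,\theta)$ is a negative semidefinite matrix plus a diagonal matrix in the $y$ coordinates, whose entries are at most $C_q\beta\le\frac12$. Thus $Q$ has a potential with Hessian at least $\frac12$, and the concentration statement is the Bakry–Émery bound [14]. Moreover $e^{-|y|^2/2}\rho(\xi(y)+\theta\xi^0)$ is jointly log-concave. Its marginal in $\theta$ is log-concave by Prékopa's theorem [15]. ∎

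### Weak bonds

The constants $C_q$ are harmless in errors of order $\sqrt n$ per block. Errors of order $n$ need sharper estimates, which come from Taylor expansion one bond at a time. For a set $\mathcal B$ of bonds, let $\xi(\mathcal B)=\sum_{e\in\mathcal B}\xi_e(\sigma_e)$. Let $\chi^{\mathcal B}_e=\chi(\sigma_e,\cdot)$ for $e\in\mathcal B$, and $\chi^{\mathcal B}_e=0$ otherwise. Put $v_0=v(1-1/q)^2$.

**Lemma 2.** *Let $|\theta|\le1$.*

*(a) If $\Psi=\rho$ or $\Psi=\rho\,e^{-\theta\xi(\mathcal B)}$, then*
$$
\mathbb E_P\big[\Psi(\xi)e^{\theta\xi(\mathcal B)}\big]
=\mathbb E_P\big[\Psi(\xi+\theta v\chi^{\mathcal B})\big]\,e^{(\theta^2v_0/2+O(\beta^3))|\mathcal B|}.
$$

*(b) $\log\mathbb Ee^{\theta(\xi(\mathcal B)-\mathbb E\xi(\mathcal B))}\le(\theta^2v+C\beta^3)|\mathcal B|$.*

*(c) If $f$ is a non-random function of $k$ replicas with $|f|\le1$, then*
$$
\mathbb E\langle\xi_e(\sigma^1_e)f\rangle
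=v\,\mathbb E\Big\langle f\Big[\sum_{i\le k}\chi(\sigma_e^1,\sigma_e^i)-k\chi(\sigma^1_e,\sigma_e^{k+1})\Big]\Big\rangle+O_k(\beta^3).
$$

*Proof.* (a) Fix all bonds except $e\in\mathcal B$. As a function of $\xi_e$ in the sup norm, $\log\Psi$ has first and second derivatives bounded by absolute constants. Normalize $\Psi(0)=1$. Then $\mathbb E_P[\Psi(\xi_e)e^{\theta\xi_e(\sigma_e)}]$ and $e^{\theta^2v_0/2}\,\mathbb E_P\Psi(\xi_e+\theta v\chi^{\mathcal B}_e)$ both equal
$$
\mathbb E_P\Psi+\theta v\,\nabla\Psi(0)\cdot\chi^{\mathcal B}_e+\theta^2v_0/2+O(\beta^3).
$$
Their ratio is $e^{O(\beta^3)}$, uniformly in the other bonds. Treat the bonds of $\mathcal B$ successively.

(b) Let $\psi(\theta)=\log\mathbb Ee^{\theta\xi(\mathcal B)}$. Part (a) and the concavity in Lemma 1 give $\psi(\theta)+\psi(-\theta)\le(\theta^2v+C\beta^3)|\mathcal B|$. Jensen's inequality gives $\psi(-\theta)\ge-\theta\,\mathbb E\xi(\mathcal B)$.

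(c) Express the average through the Gibbs measure without the bond $e$. Expand the density of the $k$ replicas to first order in $\xi_e$, and average over $\xi_e$. Restoring the bond changes the result by $O_k(v\beta)$. ∎

### Energy and entropy

Define
$$
m_e=\frac{\mathbb E\xi_e(\sigma_e)}v,\qquad g(U)=-\log\mu(\sigma_U),\qquad s=-\frac1N\,\mathbb E\log\mu(\sigma).
$$
By Lemma 2(c), $|m_e|\le2$. Since $\rho\le q^N$, Jensen's inequality gives
$$
v\sum_em_e^2\le N\log q+\sum_e\log\mathbb E_Pe^{m_e\xi_e(\sigma_e)}\le N\log q+\sum_e\big(vm_e^2/2+C\beta^3\big).
$$
With a bar denoting the average over bonds, this says
$$
\overline{m_e^2}\le m^2+o(1). \tag{2}
$$

The next lemma uses $m<1$. It shows that revealing a spin costs much less than $\log q$.

**Lemma 3.** *For every set $\Gamma$ of sites, $\mathbb Ee^{g(\Gamma)/(Ch)}\le e^{C|\Gamma|}$. In particular $s\le Ch$.*

*Proof.* Let $\tau$ be another replica and $D=\{x:\tau_x\ne\sigma_x\}$. Put $\theta=h/w$ and $h'=(1-2/q)h$, and note that $\theta^2w\le1$. For $U\subset\Gamma$, let $\mathcal B_U$ be the bonds owned by $U$.

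The shift by $\theta v\chi^{\mathcal B_U}$ multiplies $\mu(\tau)/\mu(\sigma)$ by at most $e^{-h'|D\cap U|}$. It therefore multiplies $\rho$ by at least $\langle e^{-h'|D\cap U|}\rangle^{-1}$, where only $\tau$ is averaged. By Lemma 2(a,b), the variables
$$
-\log\langle e^{-h'|D\cap U|}\rangle-\theta\xi(\mathcal B_U)
\qquad\text{and}\qquad
\theta\xi(\mathcal B_U)-h\,\overline{m_e}\,|U|
$$
have exponential moments at most $e^{C|\Gamma|}$. By summation over $\sigma$, the variables
$$
g(U)-|U|\log q\qquad\text{and}\qquad g(U\cup U')-g(U)-g(U')
$$
have exponential moment one, for disjoint $U,U'\subset\Gamma$. Let $Y$ be the maximum of $|\Gamma|$ and all these variables. Then $\mathbb Ee^Y\le e^{C|\Gamma|}$, so it suffices to prove $g(\Gamma)\le ChY$.

Put $m'=(1+m)/2$ and $a=2/(1-m')$. Choose $U\subset\Gamma$ minimizing $g(\Gamma\setminus U)+ah'|U|$. By (2),
$$
\langle e^{-h'|D\cap U|}\rangle\ge e^{-m'h'|U|-2Y}.
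$$
The set $D\cap U$ takes at most $e^Y$ values, so some $U'\subset U$ satisfies
$$
g(U\setminus U')+h'|U'|\le m'h'|U|+3Y. \tag{3}
$$
Minimality and (3) give
$$
ah'(|U|-|U'|)\le g(U\setminus U')+Y\le h'|U|+4Y.
$$
By (3) again, the left side is at least $2h'|U|-3aY$. Hence $|U|\le CY/h$. Comparison with the choice $U=\Gamma$ gives $g(\Gamma\setminus U)\le ah|\Gamma|$. Finally,
$$
g(\Gamma)\le ah|\Gamma|+|U|\log q+2Y\le ChY.\qquad∎
$$

**Lemma 4.** $\overline{(m_e-m)^2}=o(1)$.

*Proof.* Color the sites in lexicographic order, each time maximizing the sum of $\xi_e$ over the bonds to earlier sites. All but a fraction $O(1/L)$ of the sites have $c/2$ such bonds, and these bonds are independent of the earlier choices. As $\ell\to\infty$, the $q$ competing sums converge to a Gaussian vector with covariance $w(1-1/q)(\delta_{aa'}-1/q)$. Their expected maximum is therefore $(1-o(1))\sqrt{2w\log q}=(m-o(1))w$. The remaining sites contribute a nonnegative mean. Hence
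$$
w\,\overline{m_e}+s=N^{-1}\mathbb E\log Z\ge(m-o(1))w.
$$
Since $s\le Ch$, we get $\overline{m_e}\ge m-o(1)$. Combine this with (2). ∎

## The information balance

The identity $\log\rho-\log\mu(\sigma)=N\log q$ divides the total budget into information and thermal entropy. We now write each term as a sum over blocks and control these sums on all regions at once.

### Coarse graining

Fix a block $o$. For a set $X$ of blocks, a *boundary edge* is a nearest-neighbor pair of blocks with exactly one member in $X$. Let $\|X\|$ be the least $t\ge1$ such that a nearest-neighbor walk of $t$ steps from $o$ visits both ends of every boundary edge. There are at most $e^{Ct}$ sets with $\|X\|\le t$.

Let $\mathcal X$ be the family of sets with $|X|\le L^d/2$. For a random set function $f$, put
$$
[f]=\mathbb E\max_{X\in\mathcal X}\frac{|f(X)|}{\|X\|}.
$$
Fix nested partitions of the block torus into cubes of side $r=1,2,4,\dots,L$. Let $X_r$ be the union of the $r$-cubes that have more than half of their blocks in $X$. Then $X_1=X$, and $X_L=\emptyset$ for $X\in\mathcal X$. In a box with sides at most $2r$, the smaller of $X$ and its complement has size at most $Cr$ times the number of boundary edges in the box. Consequently
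$$
|X\triangle X_r|\le Cr\|X\|. \tag{4}
$$

The following is the estimate of [12]. It is the only place where $d\ge3$ is needed.

**Lemma 5.** *Let $\zeta$ be a centered additive function of sets of blocks. Suppose that $\zeta(F)$ has variance proxy $a^2|F|$ for every union $F$ of $r_0$-cubes. Then $[\zeta(X_{r_0})]\le Car_0^{-1/4}$.*

*Proof.* Fix dyadic numbers $r\in[r_0,L/2]$ and $t$, and consider the sets $X\in\mathcal X$ with $\|X\|\le t$. Two adjacent $r$-cubes, only one of which lies in $X_r$, together contain at least $r^{d-1}/C$ boundary edges of $X$. So $X_r$ has at most $M=\lfloor Ct/r^{d-1}\rfloor$ boundary faces. If $M=0$, then $X_r=X_{2r}=\emptyset$.

If $M\ge1$, record for each face a point of the walk in one of its two cubes, in the order visited. The displacements between these points have total length at most $t$. The faces determine $X_r$ up to complement. Hence the number of possible pairs $(X_r,X_{2r})$ is at most $(C(1+t/M))^{CM}\le e^{CM\log 2r}$.

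By (4), $\zeta(X_r)-\zeta(X_{2r})$ has variance proxy $Ca^2rt$. Apply (1) to the suitably normalized squares of these differences, for all pairs and all dyadic $t$. This gives, for every $X\in\mathcal X$,
$$
|\zeta(X_r)-\zeta(X_{2r})|\le Ca\|X\|\,r^{1-d/2}\sqrt{(1+\Theta_r)\log 2r}.
$$
Take expectations and sum over $r\ge r_0$. ∎

### Information in the couplings

We use Föllmer's process and its regularity under log-concavity [16]. Under $P$, realize $y$ as the endpoint of a Brownian motion $y(t)$, $0\le t\le1$. Extend $Q$ to paths with the same density $\rho(y(1))$. Define
$$
\rho_t(x)=\mathbb E_P[\rho\mid y(t)=x],\qquad u(t)=\nabla\log\rho_t(y(t)),\qquad
\lambda_e=\int_0^1u_e\,dy_e-\frac12\int_0^1u_e^2\,dt.
$$
The drift $u$ is an average of $\nabla\log\rho$, so $|u_e|\le C_q\beta$. Itô's formula gives $\sum_e\lambda_e=\log\rho$. Let $\lambda(X)$ be the sum of $\lambda_e$ over the bonds owned by sites of $X$. Translation invariance gives
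$$
\mathbb E\lambda(X)=n|X|(\log q-s).
$$

**Lemma 6.** $[\lambda-\mathbb E\lambda]\le C_q\sqrt n\log n$.

*Proof.* Under $Q$ we have $dy=u\,dt+db$, with $b$ a Brownian motion. So $\lambda_e=\int u_e\,db_e+\frac12\int u_e^2\,dt$. The martingale part of $\lambda(F)$ has quadratic variation at most $C_qn|F|$. By Lemma 5 it contributes at most $C_q\sqrt n$.

For the other part, use
$$
\nabla^2\log\rho_t=\frac{\mathrm{Cov}_Q\big(y(1)\mid y(t)\big)}{(1-t)^2}-\frac1{1-t}.
$$
By Lemma 1, the conditional law of $y(1)$ has a potential with Hessian at least $1/(2(1-t))$. Its covariance is thus at most $2(1-t)$, by the Brascamp–Lieb inequality [15]. Hence $u(t)$ is a $(1-t)^{-1}$-Lipschitz function of $y(t)$. The sum of $u_e(t)^2$ over the bonds owned by $F$ therefore has Lipschitz constant at most $C_q\sqrt{n|F|}/(1-t)$.

Under $Q$, $y(t)$ is $ty(1)$ plus an independent Gaussian vector of variance $t(1-t)$, so it satisfies Gaussian concentration. Let $\lambda^i(F)$ be the contribution of the times $1-2^{-i}\le t<1-2^{-i-1}$ to the drift part of $\lambda(F)$. By Jensen's inequality it has variance proxy $C_qn|F|$. Also $0\le\lambda^i(F)\le C_qn2^{-i}|F|$. Lemma 5 and (4) give, for every dyadic $r\le L$,
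$$
[\lambda^i-\mathbb E\lambda^i]\le C_q\sqrt n\,r^{-1/4}\mathbf 1_{r<L}+C_qn2^{-i}r\,\mathbf 1_{r>1}.
$$
Take $r=1$ when $2^i\le n$, and $r=\min(L,2^{\lfloor i/2\rfloor})$ otherwise. Sum over $i\ge0$. ∎

### Thermal entropy

We do not know that correlations decay inside a state, and the argument below does not need it. We reveal the spins on a hierarchy of walls.

For a shift $z$ of the block torus and $0\le k\le K$, let $G_k$ be the set of blocks with some coordinate congruent to that of $z$ modulo $2^k$. Put $G_{K+1}=\emptyset$. Align the dyadic cubes so that $G_k$ is the union of the lower faces of the $2^k$-cubes. Set
$$
r_k=2^{k-\lfloor k/(8d)\rfloor}\quad(k<K),\qquad r_K=L.
$$
Order the blocks by listing the layers $G_k\setminus G_{k+1}$ for $k=K,K-1,\dots,0$. Within layer $k$, list consecutively the blocks that lie in the same $r_k$-cube. Define
$$
\kappa^z(F)=-\sum_{p\in F}\log\mu\big(\sigma_p\mid\sigma\text{ on the blocks before }p\big),
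$$
and let $\kappa$ be the average of $\kappa^z$ over all shifts. Each term of the sum is nonnegative, and the sum over the whole torus is $-\log\mu(\sigma)$. Translation invariance gives $\mathbb E\kappa(X)=sn|X|$.

Summing over the spins outside $F$ in reverse order, and then over those in $F$, gives
$$
\mathbb Ee^{\kappa^z(F)-g(F)}=1,\qquad\text{hence}\qquad \mathbb Ee^{\kappa(F)-g(F)}\le1. \tag{5}
$$
With Lemma 3 and the Cauchy–Schwarz inequality, this implies
$$
\mathbb Ee^{\kappa^z(F)/(Ch)}\le e^{Cn|F|}. \tag{6}
$$

Below, $\Delta$ denotes a nonnegative random variable, possibly different at each occurrence. At fixed $q$, its mean tends to zero as $\ell\to\infty$, uniformly in large $L$.

**Lemma 7.** *Simultaneously for all $X\in\mathcal X$, we have $|\kappa(X)-sn|X||\le(Ch+\Delta)\,n\|X\|$.*

*Proof.* Fix $z$ and let $\zeta_k(F)=\kappa^z(F\cap(G_k\setminus G_{k+1}))$. We approximate $\zeta_k(X)$ by $\zeta_k(X_{r_k})$. Nonnegativity gives
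$$
\Big|\kappa^z(X)-\sum_{k<K}\zeta_k(X_{r_k})\Big|\le\kappa^z(F_X),\qquad
F_X=\bigcup_{k\le K}(X\triangle X_{r_k})\cap G_k.
$$

*The main terms.* Let $k<K$. Once the spins on $G_{k+1}$ are given, the interiors of the $2^{k+1}$-cubes are independent. The value of $\zeta_k$ on an $r_k$-cube is minus the logarithm of a single conditional probability. It depends only on the bonds meeting the interior of the surrounding $2^{k+1}$-cube, and its derivative in each $y_e$ is at most $C_q\beta$.

Let $F$ be a union of $r_k$-cubes, with $N_i$ of them in the $i$-th $2^{k+1}$-cube. The squared Lipschitz constant of $\zeta_k(F)$ is then at most
$$
C_qn2^{kd}\sum_iN_i^2\le C_qn(2^k/r_k)^{2d}|F|\le C_qn2^{k/4}|F|.
$$
Lemmas 1 and 5 give
$$
\sum_{k<K}\big[(\zeta_k-\mathbb E\zeta_k)(X_{r_k})\big]\le C_q\sqrt n\sum_{k}2^{k/8}r_k^{-1/4}\le C_q\sqrt n.
$$

*The remainder.* By (6) and (1), simultaneously for all $X$,
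$$
\kappa^z(F_X)+\mathbb E\kappa^z(F_X)\le Ch\big(n|F_X|+\|X\|+\Theta_z\big).
$$
It remains to show that the average of $|F_X|$ over $z$ is at most $C\|X\|$.

Consider a block of $X\triangle X_r$ on a lower face of its $r$-cube. The perpendicular line through the cube either lies entirely in $X\triangle X_r$ or contains a boundary edge of $X$. By (4) there are at most $C\|X\|$ such blocks. The set $X_{r_k}$ depends only on $z$ modulo $r_k$. Given this residue, each of these blocks lies in $G_k$ for a fraction at most $dr_k/2^k$ of the shifts. Since $\sum_kr_k/2^k\le C$, the claim follows. Averaging the estimates over $z$ proves the lemma. ∎

The additive function $\lambda(X)+\kappa(X)-n|X|\log q$ vanishes on the whole torus. It therefore changes sign under complementation, while $\|X\|$ is unchanged. Lemmas 6 and 7 now give the balance we need, for every set $X$ of blocks:
$$
\lambda(X)+\kappa(X)\ge n|X|\log q-(Ch+\Delta)\,n\|X\|. \tag{7}
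$$

## The cost of an interface

Fix a large constant $C_0=C_0(d)$ and a small $\delta>0$. A *contour* $\gamma$ consists of a partition of the blocks into three sets $I,W,O$, and a set $D_0$ of sites in the wall $W$. Let $A$ be the set of sites in $I\cup D_0$, and $B$ its complement. We require:

1. $W$ is nonempty, and a walk from $o$ of at most $C_0|W|$ steps visits all its blocks.
2. $I$ does not touch $O$. A block of $W$ touching $O$ has at most $\delta n$ sites in $D_0$. A block of $W$ touching $I$ has at most $\delta n$ sites outside $D_0$.
3. The number $S$ of bonds between $A$ and $B$ is at least $\delta n^2|W|/C_0$.

Note that $S\le cn|W|$ and $\|I\|\le C|W|$. There are at most $e^{Cnt}$ contours with $|W|=t$.

Given $\sigma$, let $\mathcal E_\gamma$ be the set of configurations $\tau$ whose disagreement set $D=\{x:\tau_x\ne\sigma_x\}$ has the following properties. It coincides with $D_0$ in $W$. It contains at most $\delta n$ sites of each block of $O$ touching $W$. It misses at most $\delta n$ sites of each block of $I$ touching $W$.

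**Proposition 8.** *Let $\delta$ be small, depending on $d$ and $m$, and let $q\ge q_0(d,m,\delta)$. With probability tending to one as $L\to\infty$ and then $\ell\to\infty$, every contour satisfies*
$$
\max_b\mu(\mathcal E_\gamma\mid\tau_B=b)\le q^{-\delta n|W|/C}.
$$
*On this event, the sum of the left side over all contours is at most $e^{-n}$.*

*Proof.* Write $X\lesssim X'$ if $X\le X'+(o(\log q)+\Delta)\,n|W|$ simultaneously for all contours. By (1) and the count of contours, $X\lesssim0$ holds whenever
$$
\mathbb Ee^{\theta X}\le e^{Cn|W|}\quad\text{for each contour, with }\theta\ge1/(Ch). \tag{8}
$$
Let $Z^B$ and $\mu^B$ be the partition function and Gibbs measure of the bonds inside $B$. Let $Z_A(b)$ be the partition function of the bonds meeting $A$, with the spins of $B$ fixed to $b$. Let $Z_A^\gamma(b)$ be the same sum, restricted by the conditions that $\mathcal E_\gamma$ imposes in $A$.

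*Step 1: replacing the boundary condition by $\sigma_B$.* For two distinct touching blocks, choose at most $\delta n$ sites in each and color them. Sum $\xi_e$ over the bonds between the two chosen sets, and let $M$ be the largest absolute value over all choices. With $\theta=\delta^{-1/2}$,
$$
\mathbb Ee^{\theta M}\le2\cdot4^nq^{2\delta n}e^{\theta^2v\delta^2n^2}\le q^{C\delta n}.
$$
These variables are independent for different pairs of blocks. By (1), their sum over the pairs meeting $W$ is $\lesssim C\delta^{3/2}n|W|\log q$.

Suppose that $b$ is compatible with $\mathcal E_\gamma$. Replacing $b$ by $\sigma_B$ affects only the bonds between $D_0$ and the disagreeing sites of $O$. By condition 2, the energy of any configuration in $A$ changes by at most twice the sum just bounded. Hence
$$
\log\max_b\mu(\mathcal E_\gamma\mid\tau_B=b)\lesssim\log\frac{Z_A^\gamma(\sigma_B)}{Z_A(\sigma_B)}+C\delta^{3/2}n|W|\log q. \tag{9}
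$$

*Step 2: the crossing bonds are fresh for $\tau$.* Let $f_A$ be the $P$-average of $\log Z_A(b)$ over the $S$ crossing bonds. By gauge symmetry it does not depend on $b$. Revealing these bonds one at a time gives martingale increments bounded by $2\beta$, with conditional variances at most $v+C\beta^3$. So, for $|\theta|\le1$ and any values of the other bonds,
$$
\mathbb E_Pe^{\theta(\log Z_A(b)-f_A)}\le e^{(\theta^2v+C\beta^3)S}. \tag{10}
$$
Jensen's inequality gives $\log(Z/Z^B)\ge\sum_b\mu^B(b)\log Z_A(b)$. By convexity, (10) with $\theta=-1/h$, and (8),
$$
f_A\lesssim\log(Z/Z^B). \tag{11}
$$

Let $\widetilde Z$ be $Z_A(\sigma_B)$ with an extra factor $e^{-v}$ for each crossing bond on which $\tau_e=\sigma_e$. A configuration counted in $Z_A^\gamma(\sigma_B)$ has at most $C\delta^2n^2|W|$ such bonds. Thus
$$
\log Z^\gamma_A(\sigma_B)\le\log\widetilde Z+C\delta^2n|W|\log q.
$$
We estimate $\mathbb E[\widetilde Z^\theta e^{-\theta f_A}]$, with $\theta=1/h$, by replacing the crossing bonds one at a time with independent $P$-copies. Each copy carries no extra factor.

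At the step for $e$, condition on all other original bonds and all other copies. Under $Q$, the density of $\xi_e$ is
$$
1+\xi_e(\sigma_e)-\sum_z\alpha(z)\xi_e(z)+O(\beta^2).
$$
Here $\alpha$ is the Gibbs marginal of the two endpoints without the bond $e$, and the remainder has mean zero. Apart from a factor not involving $e$, the function being averaged is
$$
\Big(\sum_z\alpha'(z)\,e^{\xi_e(z)-v\mathbf 1\{z=\sigma_e\}}\Big)^\theta
$$
for some probability vector $\alpha'$. Its mean, divided by the mean after replacement, equals
$$
1+\theta v\Big[\sum_z\alpha'(z)\chi(\sigma_e,z)-\sum_{z,z'}\alpha(z)\alpha'(z')\chi(z,z')-\alpha'(\sigma_e)\Big]+O(\beta^3).
$$
The bracket is at most $4/q$, since $|\chi(z,z')-\mathbf 1\{z=z'\}|\le2/q$. After all replacements we apply (10), and then (8) gives $\log\widetilde Z\lesssim f_A$.

Since $\mu(\sigma_B)=Z^B\mu^B(\sigma_B)Z_A(\sigma_B)/Z$, combining this with (11) yields
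$$
\log\frac{Z_A^\gamma(\sigma_B)}{Z_A(\sigma_B)}\lesssim\log\frac{\mu^B(\sigma_B)}{\mu(\sigma_B)}+C\delta^2n|W|\log q. \tag{12}
$$

*Step 3: the volume terms cancel.* Let $\mathcal B$ be the bonds that meet $A$ and are not owned by a site of $I$. All of them meet $W$, and
$$
|\mathcal B|=\frac c2|D_0|+\frac S2.
$$
Put $\lambda'=m\xi(\mathcal B)-\log\mathbb E_Pe^{m\xi(\mathcal B)}$. Lemma 4 and translation invariance give $\mathbb E\xi(\mathcal B)\ge mv|\mathcal B|-o(\log q)\,n|W|$. By Lemma 2(b) and (8),
$$
\Big(|D_0|+\frac Sc\Big)\log q=\frac{m^2v}2|\mathcal B|\lesssim\lambda'. \tag{13}
$$

Next we have the exact identity
$$
\mathbb E\Big[e^{\lambda(I)+\lambda'}\,\frac{q^{|B|}\mu^B(\sigma_B)}{\rho}\Big]
=\mathbb E_P\Big[e^{\lambda(I)+\lambda'}q^{|B|}\mu^B(\sigma_B)\Big]=1.
$$
To see the second equality, condition on the entire paths of the bonds not owned by $I$. Then $e^{\lambda(I)}$ is the endpoint of an exponential martingale with bounded integrand, so it has mean one. The other two factors depend on disjoint sets of bonds, and each has mean one.

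Substituting $\rho=q^N\mu(\sigma_B)\mu(\sigma_A\mid\sigma_B)$ and using (8), we obtain
$$
\log\frac{\mu^B(\sigma_B)}{\mu(\sigma_B)}\lesssim\big(n|I|+|D_0|\big)\log q-\lambda(I)-\lambda'+\log\mu(\sigma_A\mid\sigma_B). \tag{14}
$$
By the Markov property, $\mu(\sigma_A\mid\sigma_B)\le\mu(\sigma_I\mid\sigma_W)\le e^{g(W)-g(I)}$. Lemma 3 and (5) therefore give $\log\mu(\sigma_A\mid\sigma_B)\lesssim-\kappa(I)$. By (7) and (13), the right side of (14) is $\lesssim-(S/c)\log q$.

Together with (9), (12) and condition 3, this gives
$$
\log\max_b\mu(\mathcal E_\gamma\mid\tau_B=b)\lesssim-\big(\delta/C-C\delta^{3/2}\big)\,n|W|\log q.
$$
Take $\delta$ small and then $q$ large. The event $\Delta\le1$ has probability tending to one. The count of contours gives the last assertion. ∎

## The phase diagram

We can now state and prove the results. In all of them $d\ge3$, and the bond strengths are as in the definition of the model. For independent replicas drawn from $\mu$, the overlap is
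$$
R_{ab}=\frac1N\sum_x\delta(\sigma_x^a,\sigma_x^b).
$$
Probabilities include the average over the disorder.

### Overlap distribution

One-step replica symmetry breaking predicts that replicas fall into states according to the Poisson–Dirichlet partition of parameter $m$. In this partition, element $k+1$ joins an existing class of size $i$ with probability $(i-m)/k$, and otherwise starts a new class [17].

**Theorem 1.** *Fix $m\in(0,1)$, $\epsilon\in(0,1/4)$ and $k\ge2$. There is $q_0=q_0(d,m,\epsilon,k)$ such that the following holds for every $q\ge q_0$, at $T=mT_K$, with $L$ running over the powers of two.*

*(a) The overlap has a gap:*
$$
\lim_{\ell\to\infty}\limsup_{L\to\infty}\ \mathbb P(\epsilon<R_{12}<1-\epsilon)=0.
$$

*(b) For every sufficiently large $\ell$, and then all sufficiently large $L$, the law of the relation $\{R_{ab}\ge1/2\}$ on $k$ replicas is within $\epsilon$ in total variation of the Poisson–Dirichlet partition of parameter $m$.*

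In particular, the overlap distribution has weight close to $m$ near zero and close to $1-m$ near one.

*Proof.* Fix $\delta$ small compared with $\epsilon$. Let $D$ be the disagreement set of two replicas. A block has type $+$ if at most $\delta n$ of its sites are in $D$, and type $-$ if at most $\delta n$ are outside $D$. It is *regular* if it and all blocks touching it have a common type. Let $f$ be the indicator of the blocks with more than half of their sites in $D$.

Split the irregular blocks into connected components of the touching graph. Call a component *small* if it lies in a cube of side $L/2$, and *large* otherwise. For a component $W$, let $\partial_W$ be the set of touching pairs that meet $W$ and on which $f$ differs. Both members of such a pair lie in $W$. Hence every triangle of the touching graph contains an even number of pairs from $\partial_W$.

The cycle space of the touching graph is generated by its triangles and by $d$ straight lines around the torus. If $W$ is small, these lines can be chosen to avoid it. Thus $\partial_W$ is the edge boundary of a set $V_W$, which we take inside the bounding box of $W$. One of the functions $\mathbf 1_{V_W}$ and $1-\mathbf 1_{V_W}$ agrees with $f$ on all blocks touching $W$. Call it $f_W$.

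Let $W_*$ be the union of the large components, and put
$$
f_{W_*}=f+\sum_{W\text{ small}}\mathbf 1_{V_W}\pmod 2.
$$
Each $\mathbf 1_{V_W}$ is constant on the set of blocks touching any one other component. For a large component this constant is zero. So $f_{W_*}$ agrees with $f$ on the blocks touching $W_*$, and it changes value only within $W_*$.

Now let $W$ be either a small component whose bounding box contains $o$, or $W_*$ if that set is nonempty. Define
$$
I=\{f_W=1\}\setminus W,\qquad O=\{f_W=0\}\setminus W,\qquad D_0=D\cap W.
$$
We check that this is a contour and that $\mathcal E_\gamma$ occurs.

- Condition 1 holds because the components are connected and each large one has at least $L/2$ blocks.
- Condition 2 and the event $\mathcal E_\gamma$ hold because $f_W$ changes value only within $W$, and the blocks outside $W$ that touch it are regular.
- Each block of $W$ touches a block of $W$ with no type, or belongs to a touching pair in $W$ of opposite types. The first case supplies at least $\delta(1-\delta)n^2$ crossing bonds, and the second at least $(2^{-d}-2\delta)n^2$. This gives condition 3.

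By Proposition 8, no such contour occurs, with probability tending to one. Then $f_{W_*}$ is constant, and $o$ is regular with the type given by this constant. Averaging over $o$, the expected fraction of blocks without this common type tends to zero. Thus $R_{12}\le2\delta$ or $R_{12}\ge1-2\delta$ with probability tending to one. This proves (a).

For (b) we use the argument of Ghirlanda and Guerra [18]. When all overlaps lie in these two intervals, $\{R_{ab}\ge1/2\}$ is an equivalence relation $a\sim b$. The fraction of bonds with $\sigma^a_e=\sigma^b_e$ is then within $4\delta$ of $\mathbf 1\{a\sim b\}$.

Let $\varphi$ be a function of this relation on the first $p<k$ replicas, with $|\varphi|\le1$. By Lemma 4, and Lemma 2(b) with $\theta=\pm1/h$, the bond average of $\xi_e(\sigma^1_e)/v$ is within $o(1)$ of $m$ in $L^1$. Averaging Lemma 2(c) over the bonds therefore gives
$$
p\,\mathbb E\big[\varphi\,\mathbf 1\{p+1\sim1\}\big]=\mathbb E\big[\varphi\,(i_1-m)\big]+O(k\delta)+o(1),
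$$
where $i_1$ is the size of the class of replica $1$ among the first $p$. The same holds with any of these replicas in place of $1$. This is the Poisson–Dirichlet rule, up to the stated error. Induction on $p$, with $\delta$ small enough, proves (b). ∎

### Pure states

Amorphous order is tested by freezing an equilibrium configuration outside a cavity and resampling the inside [19].

**Theorem 2.** *Fix $m\in(0,1)$ and $\epsilon>0$. Let $q\ge q_0(d,m,\epsilon)$, let $\ell$ be large enough given these parameters and $j$, and let $T=mT_K$.*

*(a) Let $L$ be a sufficiently large power of two, and let $\Lambda$ be any cube of blocks of side at most $L/4$. Draw $\sigma$ from $\mu$, and draw $\tau$ from $\mu$ conditioned to equal $\sigma$ outside $\Lambda$. In every block, the expected fraction of sites with $\tau_x\ne\sigma_x$ is at most $\epsilon$.*

*(b) On $\mathbb Z^d$, for almost every realization of the disorder, there are uncountably many extremal Gibbs measures.*

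*Proof.* We may assume $\epsilon<m/4$. Take $\delta<\epsilon/2$ small.

(a) Use the notation of the preceding proof. All components are now small, and $f=\sum_W\mathbf 1_{V_W}$ modulo two. If $o$ is not of type $+$, it lies in the bounding box of some component. Choose such a component $W$ with a maximal box.

No other set $V_{W'}$ can contain the blocks touching $W$, since its box would be larger. Hence $f_W=\mathbf 1_{V_W}$. Every block of $V_W$ touching its complement has $f=1$, and so lies in $\Lambda$. It follows that $V_W\subset\Lambda$, and the resulting contour has $A\subset\Lambda$. The conditional law of $\tau_A$ given $\tau_B$ is therefore the one in Proposition 8. Thus $o$ has type $+$ with probability tending to one, which proves (a).

(b) Take a subsequential local limit of $(\xi,\sigma)$ as $L\to\infty$. It is translation invariant, and the conditional law $\nu_\xi$ of $\sigma$ is almost surely a Gibbs measure for $\xi$. As $\Lambda\uparrow\mathbb Z^d$, the Gibbs measure in $\Lambda$ with boundary condition $\sigma$ converges to the extremal component $\omega$ of $\nu_\xi$ that contains $\sigma$ [20, Ch. 7]. Part (a) and translation invariance give, for every bond,
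$$
\mathbb E[1-\omega(\sigma_e)]\le2\epsilon. \tag{15}
$$

Let $a(\xi,\sigma)$ be the mass of the single state $\omega$ in the extremal decomposition of $\nu_\xi$. This function is gauge invariant and translation invariant. By Lemma 1, the average of a smooth local gauge invariant function over a box of volume $V$ has variance $O(1/V)$, uniformly in $L$. Approximating $a$ in $L^2$ by such functions shows that it is almost surely constant. It suffices to prove that this constant is zero.

Otherwise $\nu_\xi$ is almost surely the uniform mixture of $k$ extremal states, for some fixed $k$. Resample one matrix $\xi_e$, obtaining a disorder $\xi'$. In finite volume this changes all probabilities by a factor at most $e^{4\beta}$. The bound passes to the limit, so $\nu_\xi$ and $\nu_{\xi'}$ are equivalent.

Reweighting $\nu_\xi$ by $e^{\xi'_e-\xi_e}$ gives a Gibbs measure for $\xi'$, whose extremal components are the $k$ reweighted states. Equivalent Gibbs measures have the same atoms in their extremal decompositions. So these are also the $k$ states of $\nu_{\xi'}$, and their weights are again $1/k$. We conclude that
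$$
\nu_\xi(\sigma_e=z)=\frac1k\sum_{i=1}^k\frac{\alpha_i(z)e^{\xi_e(z)}}{\sum_{z'}\alpha_i(z')e^{\xi_e(z')}},
$$
where the probability vectors $\alpha_i$ do not depend on $\xi_e$. The expansion of Lemma 2(c), applied to each term, gives
$$
m_e=\mathbb E[1-\omega(\sigma_e)]+O(1/q+\beta^3/v).
$$
By (15), $m_e\le2\epsilon+o(1)$ for every bond. This contradicts Lemma 4. Hence the extremal decomposition has no atoms. ∎

### The liquid phase

The last statement shows that $T_K$ locates the onset of replica symmetry breaking to leading order in $q$.

**Theorem 3.** *For fixed $m>1$ and $T=mT_K$, the mean overlap $\mathbb ER_{12}$ tends to zero as $L\to\infty$, then $\ell\to\infty$, then $q\to\infty$. For any $q$ and $\ell$, the Gibbs measure on $\mathbb Z^d$ is unique at sufficiently high temperature.*

*Proof.* Jensen's inequality gives $N^{-1}\mathbb E\log Z\le\log q+w/2+o(1)$.

For a lower bound, add the sites one at a time as in Lemma 4, and apply Jensen's inequality to the earlier spins. As $\ell\to\infty$, each typical site contributes the mean log-partition function of a random energy model with $q$ levels and variance $w(1-1/q)$. For $m>1$ this is $\log q+w/2-o(\log q)$ [21].

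Thus $\mathbb E\log Z/(N\log q)\to1+m^{-2}$ for all $m>1$. Convexity in $\beta$ allows differentiation of this limit, and gives $\overline{m_e}=1-o(1)$. By Lemma 2(c), the expected fraction of bonds on which two replicas agree is $o(1)$. Each block is a complete graph, so this fraction is at least $R_{12}^2/C-C/n$. This proves the first claim. The second follows from Dobrushin's uniqueness condition [20, Ch. 8], which holds when $\beta c$ is small. ∎

## Discussion

We have shown that the random-permutation anti-ferromagnet has a phase transition on finite-range lattices in three or more dimensions, when the number of colors and the range are large. Its low temperature phase has amorphous order, an overlap gap and approximately Poisson–Dirichlet statistics. In this regime the proposal of [3] is correct. Contrary to the scenario of [5], an interface between agreeing and disagreeing regions has a cost proportional to its size. The proof needs neither the exact bulk free energy nor any decay of correlations inside a state.

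The model with all strengths exactly equal to one is not covered. The weakened bonds are used only to write the disorder as a smooth function of Gaussian variables, and the required range grows as their fraction decreases. We have not estimated the smallest admissible $q$ and $\ell$, and the small values of $q$ studied in [3] are outside the argument.

Two parts of the mean field phase diagram also remain open in finite dimension. One is the nature of the transition at fixed $q$, since $m$ is kept away from one here. The other is the Gardner transition: our results do not exclude a finer structure among the overlaps close to one.
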